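# Identification of planar networks from the kinks of a nonsmooth discretized state equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the discretized state equation $Ay+\lambda D\max(0,y)=Nu$ can be recovered from one scalar output. The matrices $A$ and $N$ come from a weighted graph, the controls are Dirichlet values at its terminals, and the output is the total current as a function of $u$. Suppose that the graph is drawn in a disk with its terminals on the boundary, that each of its $n\ge3$ interior nodes has at least three neighbors, and that each set of two or more interior nodes has at least five. For $D=I$ we prove that the output determines the graph and its weights among all networks with $D=I$ and at most $n$ interior nodes. This holds for every choice of positive weights and every $\lambda>0$, and it covers arbitrarily large networks with five terminals. If $D$ is unknown, exactly $A^{-1}+(\lambda D)^{-1}$ and $A^{-1}N$ are determined. With three terminals, and three in place of five in the connectivity assumption, the same conclusions hold for generic weights, and for all weights the solution function has at most $n^2-n+2$ linear pieces. Without planarity, identification fails on an open set of weights.

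**Key words.** nonsmooth equation, discretization, boundary control, discrete inverse conductivity problem, planar network

**AMS subject classifications.** 49N45, 35R30, 05C50, 90C33

## 1. Introduction

We consider the nonsmooth equation

$$Ay+\lambda D\max(0,y)=Nu \tag{1.1}$$

for a state $y\in R^n$ and a control $u\in R^m$. Here $\lambda>0$, $A$ is symmetric positive definite, and $D$ is a positive diagonal matrix. The unique solution is denoted by $y(u)$. Chen [2] studied (1.1) as a constraint in the discretized control problem

$$\begin{aligned}&\text{minimize}\quad \tfrac12(y-y_d)^TH(y-y_d)+\tfrac\alpha2(u-u_d)^TM(u-u_d)\\&\text{subject to (1.1) and } u\le b,\end{aligned}\tag{1.2}$$

with $\alpha>0$ and symmetric positive definite $H$ and $M$.

It is shown in [2] that $y(\cdot)$ is Lipschitz continuous and piecewise linear, with at most $2^n$ pieces. Let $E$ be the diagonal indicator matrix of the positive components of $y(u)$. By [2, Theorem 2.1], $y(\cdot)$ is differentiable at $u$ if and only if the rows of $(A+\lambda DE)^{-1}N$ that belong to the zero components of $y(u)$ vanish. Thus a node that responds to the control cannot change sign without producing a kink. This suggests a question: *do the kinks determine the equation?*

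We study the question for Dirichlet boundary control. A *network* consists of a finite simple graph with interior nodes $1,\dots,n$ and $m$ labeled terminals, a conductance $\sigma_{xz}>0$ on each edge, and a positive diagonal matrix $D$. Each edge has an interior end, and each interior node is joined by a path to a terminal. With $\sigma_{xz}=0$ for nonadjacent vertices, we set

$$A_{ii}=\sum_z\sigma_{iz},\qquad A_{ij}=-\sigma_{ij}\quad(i\ne j),\qquad N_{ia}=\sigma_{ia},$$

where $a$ runs over the terminals. Finite differences, and mass-lumped finite elements on acute meshes, give equations of this form for $-\nabla\cdot(\kappa\nabla y)+\lambda\max(0,y)=0$. In electrical terms, each interior node is grounded through a resistor and an ideal diode in series. We observe only the total current

$$Q(u)=\lambda\sum_{i=1}^nD_{ii}\max(0,y_i(u)),\qquad u\in R^m. \tag{1.3}$$

It equals the net current entering at the terminals, so it is a boundary measurement. We call a network *planar* if it can be drawn in a closed disk with its terminals on the boundary circle.

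For $\lambda=0$, all terminal measurements together contain at most $m(m-1)/2$ numbers. The conductances of a given planar graph can then be recovered exactly when the graph is critical, and the graph itself only up to $Y$–$\Delta$ transformations [3, 5]. Johnson [10] proved that bijective nonlinear edge laws leave the class of recoverable planar graphs unchanged. Uniqueness on known lattices of higher dimension is treated in [6]. In these results the number of terminals grows with the network.

Nonlinearity is known to help in inverse problems for elliptic equations with infinite dimensional boundary data [7, 11]. Kinks have also been used to identify feedforward ReLU networks [8, 14]. Those arguments use the layer structure and exclude degenerate parameters. Equation (1.1) has no layers, and the weights of a regular mesh need not be generic.

In this paper we replace genericity by a condition on the graph. Section 2 shows that, on planar graphs with the connectivity stated in the abstract, any three rows of the matrix in Chen's criterion are linearly independent for *all* conductances. Section 3 deduces that $Q$ determines such a network among all networks with no more nodes, completely if $D=I$ and up to an explicit diagonal ambiguity otherwise. Section 4 treats three terminals, where we also count the linear pieces.

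We use the following notation. The vector of ones is $\mathbf 1$, the $j$th unit vector is $e_j$, and $y^+=\max(0,y)$. Let $\mathcal W$ be the set of diagonal $n\times n$ matrices with entries in $[0,1]$, and put

$$Y(W)=(A+\lambda DW)^{-1}N,\qquad W\in\mathcal W.$$

For $S\subseteq\{1,\dots,n\}$, let $E_S$ be the diagonal indicator matrix of $S$ and $Y_S=Y(E_S)$. For a set $X$ of interior nodes, $\partial X$ is the set of vertices outside $X$, terminals included, that have a neighbor in $X$. The network to be identified always has $n\ge3$.

## 2. Rank conditions

A vector $y$ equals $y(u)$ if and only if $y=Y(W)u$ and $Wy=y^+$ for some $W\in\mathcal W$. The matrix $A+\lambda DW$ is block diagonal, with one irreducible nonsingular M-matrix for each connected component of the interior nodes. Each component is adjacent to a terminal. Hence

$$(A+\lambda DW)^{-1}\ge0,\qquad Y(W)\mathbf 1>0,\qquad A^{-1}N\mathbf 1=\mathbf 1. \tag{2.1}$$

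We need two conditions on the matrices and two on the graph.

- **(I2)** For every $W\in\mathcal W$, any two rows of $Y(W)$ are linearly independent.
- **(I3)** For every $S$, any three rows of $Y_S$ are linearly independent.
- **(C3)** $|\partial X|\ge3$ for every nonempty set $X$ of interior nodes.
- **(C5)** Condition (C3) holds, and $|\partial X|\ge5$ whenever $|X|\ge2$.

A *lattice network* has a finite subset of $\mathbb Z^d$, $d\ge2$, as its set of interior nodes. Its edges are all nearest neighbor edges with an interior end, and each outside neighbor is a separate terminal.

Part (i) of the next theorem is a form of the injectivity in Tutte's spring theorem [15]. Our proof adapts van der Holst's use of nodal domains and $K_{3,3}$ minors [9].

**THEOREM 2.1.** *The following hold for all conductances, all $D$, and all $\lambda>0$.*

(i) *A planar network with* (C3) *satisfies* (I2).

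(ii) *A planar network with* (C5) *satisfies* (I2) *and* (I3).

(iii) *A lattice network satisfies* (I2) *and* (I3).

*Proof.* Suppose that $f^TY(W)=0$, where $f\ne0$ has at most $k$ nonzero components. We take $k=2$ in (i) and $k=3$ in (ii) and (iii). Put $\psi=(A+\lambda DW)^{-1}f$, and extend $\psi$ and $f$ by zero to the terminals. Since $N^T\psi=0$, we have

$$f_x=-\sum_z\sigma_{xz}\psi_z\quad\text{at every vertex } x \text{ with } \psi_x=0, \tag{2.2}$$

including the terminals. Let $X\ne\emptyset$ be the support of $\psi$.

In case (iii), choose $x\in X$ with largest $i$th coordinate. The next lattice point in that direction has $x$ as its only neighbor in $X$, so $f$ is nonzero there by (2.2). The $2d$ signed coordinate directions give $2d\ge4$ distinct points of this kind, a contradiction.

Now let the network be planar. Call the connected components of $\{\psi>0\}$ and $\{\psi<0\}$ the positive and negative domains. For a positive domain $C$,

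$$\sum_{x\in C}f_x=\sum_{x\in C,\ z\notin C}\sigma_{xz}(\psi_x-\psi_z)+\lambda\sum_{x\in C}D_{xx}W_{xx}\psi_x>0.$$

The corresponding sum for a negative domain is negative. Thus every domain meets the support of $f$. If there are $r_+$ positive domains, $r_-$ negative domains, and $r_0$ vertices with $\psi_x=0\ne f_x$, then

$$r_++r_-\ge1,\qquad r_++r_-+r_0\le k. \tag{2.3}$$

Add a vertex $\infty$ outside the disk and join it to all terminals. The graph remains planar. Let $O$ be the component of $\infty$ after $X\cup\partial X$ is deleted, and let $\Gamma$ be the set of vertices of $\partial X$ adjacent to $O$. Every terminal belongs to $O\cup\Gamma$. Hence the set $X'$ of vertices outside $O\cup\Gamma$ consists of interior nodes. It contains $X$, and none of its vertices is adjacent to $O$. Therefore $\partial X'\subseteq\Gamma$.

By (2.2), a vertex of $\Gamma$ at which $f$ vanishes is adjacent to both a positive and a negative domain. At most two vertices of $\Gamma$ can be adjacent to the same two domains. Otherwise, contracting these domains and $O$ would produce a $K_{3,3}$ minor. Consequently,

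$$|\partial X'|\le|\Gamma|\le2r_+r_-+r_0. \tag{2.4}$$

For $k=2$, the right side is at most $2$ by (2.3), which contradicts (C3). For $k=3$ it is at most $4$, which contradicts (C5) if $|X|\ge2$. If $|X|=1$, then $r_+r_-=0$ and $r_0\le2$, which again contradicts (C3). $\square$

*Example* 2.1. Take a 5-connected planar graph with a vertex of degree five, such as a regularly subdivided icosahedron. Delete that vertex, make its neighbors the terminals, and discard the edges between them. In the original graph, $\partial X$ separates $X$ from the deleted vertex, so (C5) holds. This gives arbitrarily large planar networks with (C5) and $m=5$.

*Example* 2.2. Take an acute triangulation of a simple polygon, with its boundary vertices as terminals. For any positive conductivity that is constant on each triangle, the finite element conductances are positive.

Let $X$ be a nonempty set of interior nodes, and consider the union of the triangles with a vertex in $X$. Its boundary edges have both ends in $\partial X$, and they contain a cycle that encloses a node of $X$. By Maehara's theorem [13], an acute triangulation has no cycle of length at most four that encloses a vertex. Hence (C5) holds.

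Condition (I2) allows us to prescribe the state at any two nodes.

**LEMMA 2.2.** *Under* (I2), *for any $j\ne k$ there is a control $u$ with $y_j(u)=1$ and $y_k(u)=-1$.*

*Proof.* Let $\Phi(W)$ consist of rows $j$ and $k$ of $Y(W)$. The functions

$$u(W)=\Phi(W)^T\big(\Phi(W)\Phi(W)^T\big)^{-1}(1,-1)^T,\qquad \eta(W)=Y(W)u(W)$$

are continuous on $\mathcal W$. The map

$$W\mapsto\{W'\in\mathcal W\mid W'\eta(W)=\eta(W)^+\}$$

has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $W$. Then $\eta(W)=y(u(W))$, and components $j$ and $k$ have the required values. $\square$

## 3. Identification

In this section we recover the network from the jumps of the gradient of $Q$. Define

$$R=A^{-1}+(\lambda D)^{-1},\qquad P=A^{-1}N,\qquad B=R^{-1/2}P,\qquad c_j=R^{1/2}e_j.$$

The vectors $c_j$ form a basis with Gram matrix $R$, and $c_j^TB$ is row $j$ of $P$. Let $V_S=\operatorname{span}\{c_j\mid j\in S\}$, and let $\Pi_S$ be the orthogonal projection onto $V_S$.

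**LEMMA 3.1.** *Every network has the following properties.*

(i) *For $j\notin S$, row $j$ of $Y_S$ is $c_j^T(I-\Pi_S)B$.*

(ii) *If $E_Sy(u)=y(u)^+$, then $Q(u)=\mathbf 1^TB^T\Pi_SBu$.*

(iii) *We have $Q(u)=\mathbf 1^Tz$, where $z$ is the unique solution of*

$$z\ge0,\qquad w=Rz-Pu\ge0,\qquad z^Tw=0. \tag{3.1}$$

*Moreover, $w=(-y(u))^+$.*

*Proof.* For arbitrary $S$ and $u$, put $y=Y_Su$ and $z=\lambda DE_Sy$. From $Ay+z=Nu$ we obtain

$$Pu-Rz=(I-E_S)y. \tag{3.2}$$

The vector $x=R^{1/2}z$ belongs to $V_S$, and component $j$ of the left side is $c_j^T(Bu-x)$. It vanishes for $j\in S$, so $x=\Pi_SBu$. The other components give (i).

If $E_Sy(u)=y(u)^+$, then $y=y(u)$. Since $P\mathbf 1=\mathbf 1$,

$$Q(u)=\mathbf 1^Tz=(P\mathbf 1)^Tz=(B\mathbf 1)^Tx,$$

which proves (ii). In this case (3.2) gives (3.1) with $w=(-y(u))^+$. The solution of (3.1) is unique because $R$ is positive definite [4]. $\square$

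For $j\notin S$, let $\nu_{S,j}$ be the unit vector in the direction of $(I-\Pi_S)c_j$, and put $p_{S,j}=B^T\nu_{S,j}$. Lemma 3.1(i) and (2.1) give

$$\Pi_{S\cup\{j\}}=\Pi_S+\nu_{S,j}\nu_{S,j}^T,\qquad \mathbf 1^Tp_{S,j}>0. \tag{3.3}$$

Along a line $v+t\mathbf 1$, the state is continuous and piecewise affine in $t$, with slopes of the form $Y_S\mathbf 1>0$. Hence $y_j(v+t\mathbf 1)$ has exactly one zero $t=\tau_j(v)$, and $\tau_j$ is continuous on $R^m$.

If the numbers $\tau_j(v)$ are distinct, list the nodes as $j_1,\dots,j_n$ in increasing order of $\tau_j(v)$. Let $\nu_1(v),\dots,\nu_n(v)$ be the orthonormal basis obtained from $c_{j_1},\dots,c_{j_n}$ by the Gram–Schmidt process.

**LEMMA 3.2.** *In every network, the breakpoints of $t\mapsto Q(v+t\mathbf 1)$ are exactly the numbers $\tau_j(v)$. If these are distinct, the jump $g_i$ of $\nabla Q$ at the $i$th breakpoint satisfies*

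$$B^T\nu_i(v)=g_i\big/\sqrt{\mathbf 1^Tg_i}.$$

*Proof.* Between consecutive values of the $\tau_j(v)$, the state has no zero component. Let $S$ be the set of its positive components. Lemma 3.1(ii) gives $\nabla Q=B^T\Pi_SB\mathbf 1$ there, and the slope along the line is $\|\Pi_SB\mathbf 1\|^2$. By (3.3), this slope increases strictly whenever $S$ increases.

If a single node $j$ is added, the gradient jumps by $(\mathbf 1^Tp_{S,j})p_{S,j}$. The formula follows from $\mathbf 1^Tp_{S,j}>0$. $\square$

Thus each line supplies the images under $B^T$ of an orthonormal basis. We now show that $Q$ also determines how the bases of different lines are related. The use of flags that differ by successive transpositions resembles the chamber ansatz of [1].

**THEOREM 3.3.** *Let a network satisfy* (I2) *and* (I3). *Let a second network, marked by tildes, have the same terminals, the same $\lambda$, and $\tilde n\le n$ interior nodes. Then $\tilde Q=Q$ if and only if $\tilde n=n$ and, after renumbering,*

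$$\tilde A^{-1}+(\lambda\tilde D)^{-1}=A^{-1}+(\lambda D)^{-1},\qquad \tilde A^{-1}\tilde N=A^{-1}N. \tag{3.4}$$

No planarity, rank condition, or closeness to the first network is required of the second.

*Proof.* Sufficiency follows from Lemma 3.1(iii). Suppose that $\tilde Q=Q$.

*Step 1: the breakpoints.* Let $\mathcal V_0$ be the set of $v\in R^m$ for which all $\tau_j(v)$ are distinct. Let $\mathcal V$ be the set for which no three are equal. Both sets are open.

If $r$ of these numbers equal $t$, then $v+t\mathbf 1$ is annihilated by $r$ rows of some $Y_S$. By (I2), the complement of $\mathcal V_0$ lies in finitely many subspaces of dimension at most $m-1$. By (I3), the complement of $\mathcal V$ lies in finitely many subspaces of dimension at most $m-2$. Therefore $\mathcal V_0$ is dense and $\mathcal V$ is connected.

For $v\in\mathcal V_0$, Lemma 3.2 shows that the $\tilde\tau_j(v)$ take $n$ distinct values. Hence $\tilde n=n$. The increasing rearrangements of $(\tau_j(v))$ and $(\tilde\tau_j(v))$ agree on $\mathcal V_0$, and by continuity they agree everywhere.

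For $v\in\mathcal V_0$, define a permutation $\pi_v$ and an orthogonal matrix $U_v$ by

$$\tilde\tau_{\pi_v(j)}(v)=\tau_j(v),\qquad U_v\nu_i(v)=\tilde\nu_i(v).$$

Lemma 3.2 gives

$$\tilde B^TU_v=B^T. \tag{3.5}$$

*Step 2: $\pi_v$ and $U_v$ are independent of $v$.* Fix $v_0\in\mathcal V$. Group the nodes of each network into blocks with equal crossing times at $v_0$. The blocks have size one or two and occupy the same positions in the two ordered lists. For $v\in\mathcal V_0$ near $v_0$, the order can vary only within blocks.

Let $F$ be a block and $S$ the union of the preceding blocks. Let $L$ be the orthogonal complement of $V_S$ in $V_{S\cup F}$, and define $\tilde F,\tilde S,\tilde L$ correspondingly. The vectors $\nu_i(v)$ at the positions of $F$ span $L$. Hence $U_vL=\tilde L$.

By Lemma 3.1(i), $B^TL$ is spanned by the rows of $Y_S$ indexed by $F$. By (I2), $B^T$ is therefore injective on $L$. Equation (3.5) shows that $\tilde B^T$ is injective on $\tilde L$, with the same image, and that

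$$U_v|_L=(\tilde B^T|_{\tilde L})^{-1}B^T|_L. \tag{3.6}$$

The right side does not depend on $v$. The spaces $L$ of all blocks span $R^n$, so $U_v$ has one value $U$ for all $v\in\mathcal V_0$ near $v_0$.

On a block of size one, $\pi_v$ is clearly constant. Suppose that $F=\{j,k\}$. If $j$ comes first at $v$, then $U\nu_{S,j}=\tilde\nu_{\tilde S,\pi_v(j)}$, and likewise for $k$. The vectors $\nu_{S,j}$ and $\nu_{S,k}$ are distinct, as are the two corresponding vectors of the second network. Thus the first element of $F$ is the same at two nearby points of $\mathcal V_0$ if and only if the first element of $\tilde F$ is. It follows that $\pi_v$ is constant on $F$ as well.

Since $\mathcal V$ is connected and $\mathcal V_0$ is dense in it, $(\pi_v,U_v)$ is constant on all of $\mathcal V_0$. Renumber the second network so that $\pi_v$ is the identity.

*Step 3: the vectors $c_j$.* For $v\in\mathcal V_0$, put $S_j(v)=\{k\mid\tau_k(v)\le\tau_j(v)\}$. By the definition of $U$,

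$$UV_{S_j(v)}=\tilde V_{S_j(v)}.$$

For each $k\ne j$, Lemma 2.2 provides $u$ with $\tau_j(u)<0<\tau_k(u)$. These inequalities persist at some nearby $v\in\mathcal V_0$. Hence the intersection of all the sets $S_j(v)$ is $\{j\}$.

Because the $c_k$ form a basis, the intersection of the spaces $V_{S_j(v)}$ is the line spanned by $c_j$. The same holds for the second network. Thus $\tilde c_j=t_jUc_j$ for some scalar $t_j$.

By (3.5), row $j$ of $\tilde P$ is $t_j$ times row $j$ of $P$. Both rows sum to one by (2.1), so $t_j=1$. Therefore $\tilde P=P$, and the Gram matrices satisfy $\tilde R=R$. $\square$

Theorems 2.1 and 3.3 give the main result.

**COROLLARY 3.4.** *Consider a planar network with* (C5), *or a lattice network, with arbitrary positive conductances and any given $\lambda>0$. Among all networks with the same terminals and no more interior nodes, $Q$ determines $n$, $R$, and $P$, up to renumbering. If $D=I$, then among such networks with $\tilde D=I$, it determines the graph and every conductance.*

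*Proof.* For $D=\tilde D=I$, (3.4) gives $\tilde A=A$ and then $\tilde N=N$. $\square$

Both restrictions on the second network are needed. Part of the resistance $1/(\lambda D_{jj})$ at node $j$ can be moved onto a new edge, whose free end becomes the new node $j$. The old node can then be eliminated by a star–mesh transformation. This increases $D_{jj}$ without changing $Q$. Also, a node can be replaced by two copies, each with half its conductances and half its entry of $D$. Doubling $D_{jj}$ in the first way and then splitting the node gives a larger network with the same output, even within the class $D=I$.

The next example shows that neither high connectivity nor genericity can replace planarity.

*Example* 3.1. Let $m\ge3$, $n=m+2$, and $D=I$. For $1\le a\le m$, join node $a$ to terminal $a$. Join node $j=m+1$ to the nodes $1,\dots,m$, and node $k=m+2$ to all terminals. With unit conductances, (1.1) implies

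$$my_k+\lambda y_k^+=\sum_au_a=my_j+2\lambda y_j^++\lambda\sum_{a=1}^my_a^+,\qquad \sum_{a=1}^my_a=my_j+\lambda y_j^+.$$

If $y_j\ge0\ge y_k$, these identities force $y=0$, and hence $u=0$. So no unit vector $u$ has $y_j(u)\ge0\ge y_k(u)$. By compactness, this remains true when the conductances are slightly changed and small positive conductances are put on all missing edges with an interior end. We obtain an open set of networks on the full graph.

Fix one of them. Compactness and homogeneity give a constant $C$ with $w_k\le Cw_j$ in (3.1) for all $u$. For small $\epsilon>0$, let $T$ be the identity matrix with row $j$ replaced by $(e_j-\epsilon e_k)^T/(1-\epsilon)$. Then $T^{-1}\ge0$ and $T\mathbf 1=\mathbf 1$. Set

$$\tilde R=TRT^T,\qquad\tilde P=TP,\qquad\tilde A=(\tilde R-\lambda^{-1}I)^{-1},\qquad\tilde N=\tilde A\tilde P.$$

We have $\tilde A\mathbf 1=\tilde N\mathbf 1$, and all conductances remain positive by continuity. These matrices therefore define a network with $\tilde D=I$.

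The pair $\tilde z=T^{-T}z$, $\tilde w=Tw$ solves its problem (3.1), and $\mathbf 1^T\tilde z=\mathbf 1^Tz$. Hence $\tilde Q=Q$. The two networks are not renumberings of each other, since $\det\tilde R=(1-\epsilon)^{-2}\det R$.

## 4. Three controls

We now take $m=3$ and assume only (C3). A *piece* of $y(\cdot)$ is a nonempty set of controls on which the state has a prescribed sign pattern without zeros. Each piece is an open convex polyhedral cone, on which $y(u)=Y_Su$ for some $S$.

**THEOREM 4.1.** *Consider a planar network with three terminals and* (C3), *with arbitrary conductances, $D$, and $\lambda>0$. For any $j\ne k$, the nonzero solutions of $y_j(u)=y_k(u)=0$ form exactly two rays. The function $y(\cdot)$ has at most $n^2-n+2$ pieces, with equality under* (I3).

*Proof.* Condition (I2) holds by Theorem 2.1. The function $\tau_j-\tau_k$ is positively homogeneous and invariant under translation by multiples of $\mathbf 1$. By Lemma 2.2, it takes both signs on the unit circle of $\mathbf 1^\perp$. It has at least two zeros there, and these give two rays.

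Let $\xi(W)\ne0$ be the cross product of rows $j$ and $k$ of $Y(W)$. Suppose that $u\ne0$ and $y_j(u)=y_k(u)=0$. For every $W$ in the convex set $\{W\in\mathcal W\mid Wy(u)=y(u)^+\}$, the vector $u$ is a nonzero multiple of $\xi(W)$. The sign $s(u)$ of $\xi(W)^Tu$ is thus independent of the choice of $W$ in that set.

Let $u'$ be a solution on another ray. For $\theta\in[0,1]$, put

$$\mathcal W_\theta=\big\{W\in\mathcal W\ \big|\ W\big((1-\theta)y(u)-\theta y(u')\big)=(1-\theta)y(u)^+-\theta y(u')^+\big\}.$$

These sets are nonempty and convex, and their graph is compact. For $W\in\mathcal W_\theta$, subtracting the state equations gives

$$(1-\theta)y(u)-\theta y(u')=Y(W)\big((1-\theta)u-\theta u'\big).$$

Hence $(1-\theta)u-\theta u'$ is a nonzero multiple of $\xi(W)$, and the sign of the multiple is constant on $\mathcal W_\theta$.

The two sets of $\theta$ with positive and with negative sign are closed and partition $[0,1]$. One of them is therefore empty. Comparing $\theta=0$ and $\theta=1$ gives $s(u)=-s(u')$. Since this holds for any two distinct rays, there cannot be three.

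On the unit sphere, the set $\{y_j=0\}$ is a simple closed curve. It is the radial projection of the points $v+\tau_j(v)\mathbf 1$, with $v$ on the unit circle of $\mathbf 1^\perp$. Any two of these $n$ curves meet in exactly two points. The faces of their arrangement correspond bijectively to the pieces, because each piece is convex. If $r_x$ curves pass through the intersection point $x$, Euler's formula gives the number of faces as

$$2+\sum_x(r_x-1)\le2+\sum_x\binom{r_x}{2}=n^2-n+2.$$

Under (I3), every $r_x$ equals two, and equality holds. $\square$

For these networks, Theorem 4.1 replaces the bound $2^n$ of [2] by a quadratic one. In particular, a global solution of (1.2) is the best of the solutions of at most $n^2-n+2$ strictly convex quadratic programs in three variables, one on the closure of each piece that meets $\{u\le b\}$.

The next result gives identification from finitely many values. Its first step is the disjoint paths argument of Linial, Lovász, and Wigderson [12].

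**THEOREM 4.2.** *Fix a planar graph with three terminals and* (C3), *and fix $D$ and $\lambda>0$. For all conductances outside the zero set of a nonzero polynomial, the conclusions of Corollary 3.4 hold. They already follow from the values of $Q$ at $2(n^2-n+1)$ suitable controls, which depend on the network.*

*Proof.* Fix $S$ and three interior nodes. If at most two vertices separated these nodes from the terminals, one of the nodes would lie in a set $X$ with $|\partial X|\le2$. By (C3) and Menger's theorem, the three nodes are therefore joined to the three terminals by disjoint paths.

Let the conductances on these paths tend to infinity, and keep the others fixed. Column $a$ of $Y_S$ minimizes

$$\sum_{\text{edges }xz}\sigma_{xz}(y_x-y_z)^2+\lambda y^TDE_Sy$$

among functions with terminal values $e_a$. A function that is constant on each path shows that the minimum stays bounded. Hence the values at the three nodes tend to those at their terminals, and the corresponding minor of $Y_S$ tends to $\pm1$.

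This minor is thus a nonzero rational function of the conductances. Outside the zero set of the product of the finitely many numerators, (I3) holds. Theorems 2.1(i) and 3.3 then apply.

For the last assertion, we first show that the output of every network is convex. For any $S$,

$$(A+\lambda DE_S)(Y_Su-y(u))=\lambda D\big(y(u)^+-E_Sy(u)\big)\ge0.$$

By (2.1), $y(u)\le Y_Su$, with equality for a suitable $S$. Each $y_j$ is therefore concave. Summing (1.1) gives $Q(u)=\mathbf 1^TNu-(N\mathbf 1)^Ty(u)$, which is convex and positively homogeneous.

Choose one control on each of the $n(n-1)$ rays of Theorem 4.1, and one in each of the $n^2-n+2$ pieces. Suppose that $\tilde Q=Q$ at these controls. Since $Y_S$ has rank three, the closure of a piece is a pointed cone generated by some of the chosen rays. On this cone $Q$ is linear, so $\tilde Q-Q$ is convex and nonpositive. It vanishes at an interior point, and hence on the whole cone. Thus $\tilde Q=Q$ everywhere, and Theorem 3.3 applies. $\square$

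## 5. Final remarks

The matrix whose vanishing rows characterize differentiability in [2] also governs identification. On planar graphs with (C5), any three of its rows are independent for all conductances. The kinks of one scalar output then determine a network with $D=I$ among all such networks with no more nodes. Five terminals, whose linear response consists of ten numbers, suffice for the arbitrarily large networks of Example 2.1. For an acute finite element mesh with unknown masses, we obtain the off-diagonal entries of $A^{-1}$ and the matrix $A^{-1}N$, up to renumbering.

Our results concern exact data and a fixed discretization. We prove no stability estimate under mesh refinement. We also do not know whether five is the least number of terminals for a theorem without genericity, or whether an unknown $D$ is determined when the second network is required to be planar as well.
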